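# Emergence of linear structure in bounded noise conditioned on protruding eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric random matrix with independent, identically distributed, bounded entries above the diagonal is conditioned on the event that finitely many of its extreme eigenvalues pass given thresholds of order $n$. For almost every attainable choice of the thresholds, this alone is shown to produce a block structure. With probability tending to 1, only boundedly many eigenvalues exceed $C\sqrt n$ in absolute value, and the matrix is within $O(n^{1-c})$, in spectral norm, of a blown up matrix with boundedly many classes. Under a non-degeneracy condition the error is $O(\sqrt n)$. An example shows that this condition cannot simply be omitted.

*AMS classification:* 60B20; 60F10; 05C80

*Keywords:* Wigner-noise; Blown up matrices; Protruding eigenvalues; Large deviations

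## 1. Introduction

The eigenvalues of an $n\times n$ symmetric matrix with independent, bounded, centred entries are $O(\sqrt n)$ with high probability [11]. Eigenvalues of order $n$ are therefore read as a sign of hidden structure. Bolla [4] made one direction of this precise. If a blown up matrix of rank $k$, with $k$ classes of comparable sizes, is perturbed by such a noise, then $k$ eigenvalues protrude and the others are $O(\sqrt n)$. Moreover, the vertex representatives given by the protruding eigenvectors have $k$-variance $O(1/n)$.

She also asked which random matrices have a blown up skeleton. Theorem 4.3 of [4] provides one, with error $O(\sqrt n)$. It assumes, however, both that the remaining eigenvalues are $O(\sqrt n)$ and that the representatives are already well clustered. For an individual matrix neither property follows from the presence of large eigenvalues. We ask whether they follow for a *typical* matrix with large eigenvalues. So we build no structure into the model, and condition on the spectrum only.

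**Definition 1.1.** A symmetric matrix $\mathbf B$ is *blown up with at most $K$ classes* if its index set has a partition into at most $K$ classes such that $b_{ij}$ depends only on the classes of $i$ and $j$. The class sizes are not restricted. The *$K$-variance* $S_K^2(\mathbf X)$ of an $n\times k$ matrix $\mathbf X$ is the minimum, over such partitions, of the sum of the squared distances of the rows from their class means.

Throughout, $\mu$ is a probability measure on $[-1,1]$ that is not a point mass. The $n\times n$ symmetric matrix $\mathbf A$ has zero diagonal, and its entries $a_{ij}$, $i<j$, are independent with law $\mu$. For a Bernoulli law, $\mathbf A$ is the adjacency matrix of the random graph $G(n,p)$.

**Definition 1.2.** Let $k=k_++k_-\ge1$. A *threshold vector* $\tau\in\mathbb R^k$ consists of two non-increasing lists of positive numbers, $(\tau_i^+)_{i\le k_+}$ and $(\tau_i^-)_{i\le k_-}$. With $\lambda_i^\pm(\mathbf A)$ denoting the $i$th largest eigenvalue of $\pm\mathbf A$, put

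$$\mathcal E_n=\{\lambda_i^\pm(\mathbf A)\ge\tau_i^\pm n\ \text{ for all } i\le k_\pm\}.$$

Let $M(z)=\int e^{zt}\,d\mu(t)$, let $\Lambda=\log M$ on $\mathbb R$, and let $\Lambda^*(x)=\sup_t(tx-\Lambda(t))$. On the real line $|\Lambda'|\le1$ and $0<\Lambda''\le1$. For complex arguments $\Lambda'$ means $M'/M$.

**Definition 1.3.** A bounded symmetric kernel $W$ on a probability space is *admissible* if its integral operator satisfies $\lambda_i^\pm(W)\ge\tau_i^\pm$ for all $i\le k_\pm$. Its *cost* is $\iint\Lambda^*(W)$. Let $\mathcal I(\tau)$ be the infimum of the costs of admissible kernels. We call $\tau$ *attainable* if $\mathcal I(\tau)<\infty$.

This variational problem comes from the large deviation principle of Chatterjee and Varadhan [7]. For the largest eigenvalue of $G(n,p)$, Lubetzky and Zhao [15] determined exactly when its solution is constant. In Section 2 we pass to a dual problem and introduce *regular* threshold vectors. Almost every attainable $\tau$ is regular.

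In Section 3 we prove that, for regular $\tau$, every minimizer is a step function. Results of this type have been sought for graphs with prescribed subgraph densities. Kenyon et al. [13] treat stars, Radin and Sadun [16] near-extreme edge and triangle densities, and Lim et al. [14] parts of the upper tail problem for regular graphs. The preprint [1] states a general result for almost all values of the densities. The argument of [13] is that an analytic function of one variable has isolated zeros, and it would serve for $k=1$ here too. For $k\ge2$ a whole curve of vertex types has to be excluded. We do this for every bounded $\mu$ by using the complex zeros of $M$.

A statement about minimizers describes the matrix only up to an error $o(n)$, far above the noise level. Similarly, in the approximation of exponential random graphs by Eldan and Gross [10], the number of blocks depends on the accuracy. Section 4 contains our main result, which reaches the scale $\sqrt n$. For regular $\tau$, the conditioned matrix has, with high probability, boundedly many eigenvalues beyond $C\sqrt n$. It also has a blown up skeleton with boundedly many classes and error $O(n^{1-c})$. If $\tau$ is non-degenerate as well, the error is $O(\sqrt n)$ and the $K$-variance is $O(1/n)$. These are the orders obtained in [4] for a planted skeleton.

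Section 5 shows that the bound $O(\sqrt n)$ can fail at a degenerate threshold, and that no skeleton appears in the Gaussian case.

Below, $C$ and $c$ denote positive constants independent of $n$, which may change from line to line. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

## 2. The variational problem of protruding eigenvalues

Let $\mathbf T=\operatorname{diag}(\tau)$ and $\mathbf J=\operatorname{diag}(\mathbf I_{k_+},-\mathbf I_{k_-})$. For a symmetric $k\times k$ matrix $\mathbf S$ with diagonal blocks $\mathbf S_+$ and $\mathbf S_-$, put $[\mathbf S]=\operatorname{diag}(\mathbf S_+,-\mathbf S_-)$. Let $\mathcal C$ be the cone of the matrices $\beta=\operatorname{diag}(\beta_+,-\beta_-)$ with $\beta_\pm\succeq0$. Then

$$[\mathbf S]\succeq\mathbf T\iff \operatorname{tr}\beta(\mathbf S-\mathbf{JT})\ge0\ \text{ for all }\beta\in\mathcal C. \tag{2.1}$$

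Let $\mathcal N$ be the set of compactly supported probability measures $\nu$ on $\mathbb R^k$ with $\int uu^T d\nu=\mathbf I_k$. Those supported in $\{|u|\le r\}$ form a weakly compact, metrizable set $\mathcal N_r$. Let $\rho$ be the reciprocal of the smallest coordinate of $\tau$. Define

$$\Phi(\nu,\beta)=\iint\Lambda(u^T\beta v)\,d\nu(u)d\nu(v),\qquad \Gamma(\nu,\beta)=\iint\Lambda'(u^T\beta v)\,uv^T d\nu(u)d\nu(v),$$

$$L(\nu,\beta)=\operatorname{tr}\beta\mathbf{JT}-\Phi(\nu,\beta),\qquad \mathcal I_\nu(\tau)=\sup_{\beta\in\mathcal C}L(\nu,\beta).$$

Here $\Gamma$ is the gradient of $\Phi$ in $\beta$. Since $\iint(u^T\gamma v)^2\,d\nu\,d\nu=\|\gamma\|_F^2$, the function $L(\nu,\cdot)$ is strongly concave on bounded sets, uniformly in $\nu\in\mathcal N_{2\rho}$.

**Proposition 2.1.** *We have $\mathcal I(\tau)=\inf_{\nu\in\mathcal N}\mathcal I_\nu(\tau)$. If $\tau$ is attainable, then the set*

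$$\mathcal O=\{\nu\in\mathcal N_\rho:\ \mathcal I_\nu(\tau)=\mathcal I(\tau)\}$$

*is non-empty and compact.*

**Proof.** Let $W$ be admissible and of finite cost, so that $|W|\le1$. Let $f$ be the vector of $k$ orthonormal eigenfunctions belonging to the constrained eigenvalues. Let $\Theta$ be the diagonal matrix of these eigenvalues, with their signs. Bessel's inequality gives $|\Theta f(x)|\le1$, so the law $\nu$ of $f$ belongs to $\mathcal N_\rho$. For $\beta\in\mathcal C$ and $h(x,y)=f(x)^T\beta f(y)$ we have $\iint Wh=\operatorname{tr}\beta\Theta$. Hence, by (2.1),

$$L(\nu,\beta)\le\iint\big(Wh-\Lambda(h)\big)\le\iint\Lambda^*(W). \tag{2.2}$$

Conversely, let $\nu\in\mathcal N$ with $\mathcal I_\nu(\tau)<\infty$. For $s>0$ let $\beta_s$ maximize $L(\nu,\beta)-s\|\beta\|_F^2/2$ on $\mathcal C$. The optimality conditions are

$$[\Gamma(\nu,\beta_s)+s\beta_s]\succeq\mathbf T,\qquad \operatorname{tr}\beta_s\big(\Gamma(\nu,\beta_s)+s\beta_s-\mathbf{JT}\big)=0.$$

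So the kernel $W_s(u,v)=\Lambda'(u^T\beta_sv)$ has cost $L(\nu,\beta_s)-s\|\beta_s\|_F^2\le\mathcal I_\nu(\tau)$. Costs are non-negative, so $s\|\beta_s\|_F^2$ is bounded, and $s\beta_s\to0$ as $s\to0$. By convexity and lower semicontinuity, a weak $L^2$ limit point $W$ of the $W_s$ satisfies

$$\iint\Lambda^*(W)\le\mathcal I_\nu(\tau),\qquad \Big[\iint W(u,v)\,uv^T\Big]\succeq\mathbf T. \tag{2.3}$$

This $W$ is admissible by the Courant–Fischer theorem.

Thus $\mathcal I(\tau)$ is the infimum of $\mathcal I_\nu(\tau)$ both over $\mathcal N$ and over $\mathcal N_\rho$. The last assertion follows, since $\nu\mapsto\mathcal I_\nu(\tau)$ is lower semicontinuous on $\mathcal N_\rho$. □

We call an attainable $\tau$ *regular* if the supremum defining $\mathcal I_\nu(\tau)$ is attained for every $\nu\in\mathcal O$. The use of monotonicity in part (a) below parallels [16, Lemma 12].

**Proposition 2.2.**

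(a) *Lebesgue-almost every attainable $\tau$ is regular.*

(b) *If $\mu$ has no atom at the minimum or at the maximum of its support, then every attainable $\tau$ is regular.*

(c) *For the largest eigenvalue of $G(n,p)$, every $\tau\in(0,1)$ is regular.*

**Proof.** (a) The function $\mathcal I$ is monotone in each coordinate. Apply Lebesgue's differentiation theorem on the lines parallel to $\mathbf 1=(1,\dots,1)$, and then Fubini's theorem. For almost every attainable $\tau$ we obtain

$$\mathcal I(\tau-s\mathbf 1)\ge\mathcal I(\tau)-Cs\quad\text{for all small }s>0. \tag{2.4}$$

Suppose that (2.4) holds, and let $\nu\in\mathcal O$. As $\mathcal I_\nu(\tau-s\mathbf 1)\ge\mathcal I(\tau-s\mathbf 1)$, there is a $\beta_s\in\mathcal C$ with

$$L(\nu,\beta_s)-s\operatorname{tr}\mathbf J\beta_s\ge\mathcal I(\tau)-(C+1)s.$$

But $L(\nu,\beta_s)\le\mathcal I(\tau)$, so $\operatorname{tr}\mathbf J\beta_s\le C+1$. Hence the $\beta_s$ are bounded, and any limit point of them is a maximizer.

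(b) In this case the kernel $W$ of (2.3) lies almost everywhere strictly between the two ends of $\operatorname{supp}\mu$. For $0\ne\beta\in\mathcal C$ and $h=u^T\beta v$,

$$\limsup_{s\to\infty}\frac{L(\nu,s\beta)}{s}\le\iint\Big(Wh-\max_{t\in\operatorname{supp}\mu}th\Big)<0.$$

The concave function $L(\nu,\cdot)$ thus tends to $-\infty$ along every ray of $\mathcal C$, so it attains its supremum.

(c) We verify (2.4). Let $0\le W\le1$ have largest eigenvalue $\theta\in[\tau-s,\tau)$, with unit eigenfunction $f\ge0$. Then $a=\int f$ satisfies $a^2\ge\theta$. Adjoin a point of mass $\varepsilon$, joined to everything with weight 1, and multiply the old measure by $1-\varepsilon$. Extend $f$ to the new point by the value $a/\theta$. Its Rayleigh quotient becomes

$$\theta+\varepsilon(a^2/\theta-\theta)+O(\varepsilon^2)\ge\theta+\varepsilon(1-\tau)-O(\varepsilon^2).$$

This reaches $\tau$ for some $\varepsilon=O(s)$. The cost changes by $O(\varepsilon)$, because $\Lambda^*$ is bounded on $[0,1]$. □

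From now on $\tau$ is regular. Suppose that $\beta$ maximizes $L(\nu,\cdot)$ on $\mathcal C$. Then $L(\nu,\cdot)$ is strictly smaller at the points of $\mathcal C$ at distance $\varepsilon$ from $\beta$. This inequality persists for measures near $\nu$, so by concavity they have a maximizer within $\varepsilon$ of $\beta$.

Consequently, $\mathcal O$ has a compact neighbourhood $\mathcal G$ in $\mathcal N_{2\rho}$ on which the maximizer $\beta_\nu$ exists, is unique, and depends continuously on $\nu$. For $\nu\in\mathcal G$ it satisfies

$$[\Gamma(\nu,\beta_\nu)]\succeq\mathbf T,\qquad \operatorname{tr}\beta_\nu\Gamma(\nu,\beta_\nu)=\operatorname{tr}\beta_\nu\mathbf{JT}. \tag{2.5}$$

## 3. Euclidean representation of the minimizers

Let $\mathcal D$ be the set of diagonal matrices $\Theta$ with $\mathbf T\preceq\mathbf J\Theta\preceq\mathbf I_k$. For $(\nu,\Theta)\in\mathcal G\times\mathcal D$ put

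$$g_{\nu,\Theta}(z)=\int\Lambda'(z^T\beta_\nu v)\,v\,d\nu(v)-\Theta z. \tag{3.1}$$

This map is holomorphic on the open set

$$\Omega_\nu=\{z\in\mathbb C^k:\ M(z^T\beta_\nu v)\ne0\text{ for all }v\in\operatorname{supp}\nu\}\supset\mathbb R^k.$$

Let $\mathcal S$ be the compact set of the pairs $(\nu,\Theta)\in\mathcal O\times\mathcal D$ with $\int|g_{\nu,\Theta}|^2d\nu=0$. For these pairs, $g_{\nu,\Theta}$ vanishes on $\operatorname{supp}\nu$.

The pairs in $\mathcal S$ describe the minimizers in Definition 1.3. Indeed, for a minimizer $W$ the law $\nu$ of $f$ belongs to $\mathcal O$, and equality holds in (2.2) with $\beta=\beta_\nu$. Thus $W(x,y)=\Lambda'(f(x)^T\beta_\nu f(y))$, and the eigenvalue equation says that $(\nu,\Theta)\in\mathcal S$. Conversely, by (2.5), every pair in $\mathcal S$ gives the minimizer $\Lambda'(u^T\beta_\nu v)$.

**Theorem 3.1.** *Let $\tau$ be regular and $(\nu,\Theta)\in\mathcal S$. Then $\nu$ has finite support, and all the zeros of $g_{\nu,\Theta}$ in $\Omega_\nu$ are isolated. In particular, every admissible kernel of minimum cost is a step function.*

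Fix the pair, and write $\beta=\beta_\nu$, $g=g_{\nu,\Theta}$ and $X=\operatorname{supp}\nu$. The proof needs two lemmas.

**Lemma 3.2.**

(a) *The matrices $\beta$ and $\Theta$ commute, and $\beta\Theta$ is positive definite on the range of $\beta$.*

(b) *For any $v_1,\dots,v_q\in X$, the matrix $(\Lambda(v_i^T\beta v_j))_{i,j}$ has at most $d=1+k(k+1)/2$ positive eigenvalues.*

**Proof.** Let $\nu'\in\mathcal G$ and $\gamma=\beta_{\nu'}-\beta$. By the minimality of $\nu$ and strong concavity,

$$L(\nu,\beta)\le L(\nu',\beta_{\nu'})\le L(\nu',\beta)+\operatorname{tr}\gamma\big(\mathbf{JT}-\Gamma(\nu',\beta)\big)-c\|\gamma\|_F^2.$$

The maximality of $\beta$ gives $\operatorname{tr}\gamma(\mathbf{JT}-\Gamma(\nu,\beta))\le0$. Therefore

$$\Phi(\nu',\beta)-\Phi(\nu,\beta)\le C\,\|\Gamma(\nu',\beta)-\Gamma(\nu,\beta)\|_F^2. \tag{3.2}$$

Note that $\Gamma(\nu,\beta)=\Theta$, because $g=0$ on $X$.

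(a) Let $\nu'$ be the image of $\nu$ under $e^{\varepsilon\mathbf S}$, where $\mathbf S$ is antisymmetric. The right-hand side of (3.2) is $O(\varepsilon^2)$, so the derivative of the left-hand side at $\varepsilon=0$ vanishes. This says that $\operatorname{tr}\mathbf S(\Theta\beta-\beta\Theta)=0$ for all such $\mathbf S$. Hence $\beta\Theta=\Theta\beta$. Now $\beta\Theta$ is the product of the commuting matrices $\mathbf J\beta\succeq0$ and $\mathbf J\Theta\succ0$, which proves (a).

(b) Let $\eta$ be a bounded function satisfying the $d$ linear conditions $\int\eta\,d\nu=0$ and $\int\eta\,uu^Td\nu=0$. Put $\nu'=(1+\varepsilon\eta)\nu$. Since $g=0$ on $X$, the term of $\Gamma(\nu',\beta)$ that is linear in $\varepsilon$ equals

$$\varepsilon\int\eta(u)\,(uu^T\Theta+\Theta uu^T)\,d\nu(u)=0.$$

The right-hand side of (3.2) is thus $O(\varepsilon^4)$. Adding the inequalities for $\varepsilon$ and $-\varepsilon$, we get

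$$\iint\Lambda(u^T\beta v)\,\eta(u)\eta(v)\,d\nu(u)d\nu(v)\le0.$$

Suppose that the matrix in (b) had $d+1$ positive eigenvalues. Replace the point masses at the $v_i$ by the normalized restrictions of $\nu$ to small balls around them. The above quadratic form would then be positive definite on a $(d+1)$-dimensional space of bounded functions, a contradiction. □

Let $E\subset\mathbb C^k$ be the complexification of the range of $\beta$.

**Lemma 3.3.** *Let $Z$ be a closed analytic subset of $E\times\mathbb C^q$. Suppose that, with some constant $C_0$, every $(x,\varphi)\in Z$ satisfies*

$$x\in\Omega_\nu,\qquad \beta g(x)=0,\qquad \operatorname{Re}\varphi_j\le C_0|x|\quad(j=1,\dots,q).$$

*Then $Z$ is discrete.*

**Proof.** We have $M(0)=1$ and $|M(z)|\le e^{|z|}$. By Jensen's formula, $M$ has $O(r)$ zeros $\zeta$ with $|\zeta|\le2r$, counted with multiplicity. Landau's lemma [17, Section 3.9, Lemma α] gives

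$$\Lambda'(z)=\sum_{|\zeta|\le2r}\frac1{z-\zeta}+O(1)\qquad(|z|\le r,\ M(z)\neq 0),$$

uniformly in $r\ge1$. Each quotient $(\bar z-\bar\zeta)/(z-\zeta)$ has modulus 1. Hence, for the same $z$,

$$\bar z\,\Lambda'(z)=\sum_{|\zeta|\le2r}\frac{\bar\zeta}{z-\zeta}+O(r). \tag{3.3}$$

Let $R\ge1$ and $r=(1+\rho\|\beta\|)R$. The function

$$F(x)=\int\sum_{|\zeta|\le2r}\frac{\bar\zeta}{x^T\beta v-\zeta}\,d\nu(v)$$

is holomorphic on $\Omega_\nu$. As $\beta$ and $v$ are real, the equation $\bar x^T\beta g(x)=0$ reads

$$\bar x^T\beta\Theta x=\int\overline{x^T\beta v}\;\Lambda'(x^T\beta v)\,d\nu(v).$$

So (3.3) gives, with $C$ independent of $R$,

$$|F(x)-\bar x^T\beta\Theta x|\le CR\qquad\text{for }(x,\varphi)\in Z,\ |x|\le R. \tag{3.4}$$

Suppose that $Z$ has an irreducible component $Y$ of positive dimension. Fix $(x_0,\varphi_0)\in Y$ and let $R>|x_0|$. For $\varepsilon>0$ consider, on $Y_R=Y\cap\{|x|\le R\}$, the function

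$$\psi(x,\varphi)=\operatorname{Re}\Big(F(x)+\varepsilon\sum_{j=1}^q(C_0R+1-\varphi_j)^{1/2}\Big).$$

We take the principal square root, for which $\operatorname{Re}s^{1/2}\ge(|s|/2)^{1/2}$ in the right half-plane. Together with (3.4), this shows that the sublevel sets of $\psi$ in $Y_R$ are compact. Thus $\psi$ attains its minimum.

We claim that the minimum is attained at a point with $|x|=R$. Suppose it is attained at a point with $|x|<R$. By the maximum principle on analytic sets, $\psi$ is constant on the connected component of $Y\cap\{|x|<R\}$ containing that point. This component is therefore bounded. A compact analytic subset of a complex vector space is finite, so the closure of the component meets $\{|x|=R\}$. This proves the claim.

By (3.4) and Lemma 3.2(a), it follows that $\psi(x_0,\varphi_0)\ge cR^2-CR$. Letting $\varepsilon\to0$ and using (3.4) again,

$$\bar x_0^T\beta\Theta x_0\ge cR^2-2CR.$$

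This is false for large $R$. □

It remains to place $X$ inside an analytic set to which Lemma 3.3 applies. Positivity of a kernel on the support of a minimizer is combined with analyticity in [3]. The principle that positivity forces holomorphic continuation goes back at least to Calabi [5].

**Proof of Theorem 3.1.** Write $h(u,v)=u^T\beta v$. For kernels on $X$, the notation $N\succeq0$ means that every finite matrix $(N(u_i,u_j))$ is positive semidefinite.

Let $\langle\cdot,\cdot\rangle$ be the bilinear form defined by $\Lambda(h)$ on the finitely supported signed measures on $X$. By Lemma 3.2(b), there is a subspace of largest dimension on which this form is positive definite. Let $(e_l)$ be an orthonormal basis of that subspace, and let $v_1,\dots,v_q\in X$ support all the $e_l$.

By maximality, the form is non-positive on the orthogonal complement of the subspace. Thus $\langle\eta,\eta\rangle\le\sum_l\langle\eta,e_l\rangle^2$ for every $\eta$. With $\varphi_j(u)=\Lambda(h(u,v_j))$, this implies

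$$\Lambda(h)\preceq C\sum_{j=1}^q\varphi_j\otimes\varphi_j.$$

Let $P$ be the orthogonal projection onto the range of $\beta$, and put

$$\xi(u)=(Pu,\varphi_1(u),\dots,\varphi_q(u)),\qquad \kappa(u,v)=a\,\xi(u)^T\xi(v).$$

If $a$ is large enough, then $N=\kappa-\Lambda(h)\succeq0$, and $\kappa+th\succeq0$ for all $|t|\le1$. By the Schur product theorem, the pointwise exponential satisfies

$$e^{N+\kappa+th}\succeq N+\kappa+th\succeq N.$$

Integrate this with respect to $d\mu(t)$. Since $\int e^{th}d\mu(t)=e^{\Lambda(h)}$, we obtain

$$0\preceq N\preceq e^{2\kappa}. \tag{3.5}$$

By Aronszajn's inclusion theorem [2], (3.5) puts each function $N(\cdot,v)$ in the reproducing kernel Hilbert space of $e^{2\kappa}$. That space consists of the functions $G\circ\xi$, with $G$ in the Fock space of the kernel $\exp(2a\,\xi^T\xi')$. Such functions $G$ are entire. Consequently, for every $v\in X$ there is an entire function $G_v$ on $E\times\mathbb C^q$ with

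$$G_v(\xi(u))=\Lambda(u^T\beta v)\qquad(u\in X).$$

Let $Z$ be the common zero set of all the entire functions on $E\times\mathbb C^q$ that vanish on $\xi(X)$. It is a closed analytic set. The identities

$$M(x^T\beta v)=e^{G_v(x,\varphi)}\quad(v\in X),\qquad M(x^T\beta v_j)=e^{\varphi_j}\quad(j\le q)$$

hold on $\xi(X)$, and hence on $Z$. The first shows that $x\in\Omega_\nu$ on $Z$. The second shows that $\operatorname{Re}\varphi_j\le C_0|x|$ on $Z$.

The map $(x,\varphi)\mapsto\beta g(x)$ is thus holomorphic near $Z$. It vanishes on $\xi(X)$, because $\beta g(Pu)=\beta g(u)$ by Lemma 3.2(a). By Cartan's theorem [12, Chapter VIII], every holomorphic function on a closed analytic subset of a complex vector space is the restriction of an entire function. So $\beta g(x)=0$ on all of $Z$.

Lemma 3.3 now shows that $Z$ is discrete, and its compact subset $\xi(X)$ is therefore finite. By (3.1), a zero $z$ of $g$ is determined by $Pz$. Hence $X$ is finite.

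For the second assertion, let $v_1,\dots,v_q$ now list all the points of $X$. Apply Lemma 3.3 to the closed analytic set

$$\{(x,\varphi)\in E\times\mathbb C^q:\ e^{\varphi_j}=M(x^T\beta v_j)\text{ for all }j,\ \ \beta g(x)=0\}.$$

Taking local branches of the logarithms, we see that the solutions of $\beta g(x)=0$ in $E\cap\Omega_\nu$ are isolated. If $g(z)=0$, then $Pz$ is such a solution, and it determines $z$. So the zeros of $g$ are isolated too. □

## 4. Does a skeleton emerge?

We call a regular $\tau$ *non-degenerate* if, for every $(\nu,\Theta)\in\mathcal S$, the Jacobian matrix of $g_{\nu,\Theta}$ is invertible at each of its real zeros. For $\mathbf A\in\mathcal E_n$, let $\mathbf X$ be an $n\times k$ matrix of orthonormal eigenvectors belonging to the $k$ constrained eigenvalues.

**Theorem 4.1.** *Let $\mu$ be a law on $[-1,1]$ that is not a point mass, and let $\tau$ be regular. There are positive integers $K,m$ and a constant $C$, depending only on $\mu$ and $\tau$, with the following property. For large $n$, conditionally on $\mathcal E_n$, with probability at least $1-e^{-n}$:*

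(i) *at most $K$ eigenvalues of $\mathbf A$ exceed $C\sqrt n$ in absolute value;*

(ii) *$S_K^2(\mathbf X)\le Cn^{-1/m}$;*

(iii) *$\mathbf A=\mathbf B+\mathbf E$, where $\mathbf B$ is blown up with at most $K$ classes and $\|\mathbf E\|\le Cn^{1-1/(2m)}$.*

*If $\tau$ is non-degenerate, one can take $m=1$. Then $S_K^2(\mathbf X)=O(1/n)$ and $\|\mathbf E\|=O(\sqrt n)$.*

We prepare the proof with some notation and three lemmas. For a symmetric matrix $\mathbf H=(h_{ij})$ let

$$\ell_{\mathbf H}(\mathbf A)=\sum_{i<j}\big(h_{ij}a_{ij}-\Lambda(h_{ij})\big),\qquad d\mathbb P_{\mathbf H}=e^{\ell_{\mathbf H}}\,d\mathbb P.$$

Under $\mathbb P_{\mathbf H}$ the entries above the diagonal are independent, with means $\Lambda'(h_{ij})$. Write $\Lambda'(\mathbf H)$ for the matrix $(\Lambda'(h_{ij}))$. Hoeffding's inequality and a $1/4$-net of the unit sphere give

$$\mathbb P_{\mathbf H}\big(\|\mathbf A-\Lambda'(\mathbf H)\|\ge t\sqrt n\big)\le e^{Cn-ct^2n}\qquad(t\ge0). \tag{4.1}$$

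A *frame* is an $n\times k$ matrix $\mathbf U$ with $\mathbf U^T\mathbf U=n\mathbf I_k$. Let $\nu_{\mathbf U}$ be the empirical distribution of its rows $u_1,\dots,u_n$. The frame is *good* if $\nu_{\mathbf U}\in\mathcal G$, and in that case we put

$$\mathbf H_{\mathbf U}=\mathbf U\beta_{\nu_{\mathbf U}}\mathbf U^T,\qquad \mathbf Q_{\mathbf U}=\Lambda'(\mathbf H_{\mathbf U}),\qquad D_{\mathbf U}=\tfrac12n^2\,\mathcal I_{\nu_{\mathbf U}}(\tau).$$

The matrices $\mathbf H_{\mathbf U}$ have rank at most $k$ and uniformly bounded entries.

The *eigenframe* of $\mathbf A\in\mathcal E_n$ is $\mathbf U=\sqrt n\,\mathbf X$. It satisfies $\mathbf{AU}=n\mathbf U\Theta$ with $\Theta\in\mathcal D$, and $\nu_{\mathbf U}\in\mathcal N_\rho$ by Bessel's inequality. By (2.1), for $\beta$ in a bounded subset of $\mathcal C$,

$$\ell_{\mathbf U\beta\mathbf U^T}(\mathbf A)\ge\tfrac12n^2L(\nu_{\mathbf U},\beta)-Cn. \tag{4.2}$$

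Nets of low rank matrices are a familiar tool in large deviations, see [9]. A net fine enough for our purpose has $e^{O(n\log n)}$ points, too many for a union bound at the scale $\sqrt n$. The next lemma lets us compare the sum over the net with $\mathbb P(\mathcal E_n)$ itself.

**Lemma 4.2.** *Let $n$ be large, and let $(\mathbf U_s)$ be good frames such that the matrices $\mathbf H_{\mathbf U_s}$ have pairwise Frobenius distances greater than $\sqrt n$. Then*

$$\sum_se^{-D_{\mathbf U_s}}\le e^{Cn}\,\mathbb P(\mathcal E_n).$$

**Proof.** For a good frame $\mathbf U$ let $\mathcal T_{\mathbf U}=\mathcal E_n\cap\{\|\mathbf A-\mathbf Q_{\mathbf U}\|\le C_1\sqrt n\}$. We first show that, for a suitable $C_1$,

$$\mathbb P(\mathcal T_{\mathbf U})\ge e^{-D_{\mathbf U}-Cn}. \tag{4.3}$$

For a constant $b$, define $\mathbf H$ by

$$\Lambda'(\mathbf H)=\mathbf Q_{\mathbf U}+\frac bn\,\mathbf{UJU}^T.$$

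The entries of $\mathbf Q_{\mathbf U}$ lie in a fixed compact subset of the open interval $\Lambda'(\mathbb R)$. So for large $n$ the matrix $\mathbf H$ exists, and the entries of $\mathbf H-\mathbf H_{\mathbf U}$ are $O(b/n)$. By (2.5),

$$[\mathbf U^T\Lambda'(\mathbf H)\mathbf U]\succeq n^2\mathbf T+bn\mathbf I_k.$$

Under $\mathbb P_{\mathbf H}$, the entries of $\mathbf U^T(\mathbf A-\Lambda'(\mathbf H))\mathbf U$ have second moments $O(n^2)$, uniformly in $b$. Fix $b$ so large that $[\mathbf U^T\mathbf{AU}]\succeq n^2\mathbf T$ has $\mathbb P_{\mathbf H}$-probability at least $0.9$. This inequality implies $\mathcal E_n$ by the Courant–Fischer theorem.

By the equality in (2.5), the $\mathbb P_{\mathbf H}$-mean of $\ell_{\mathbf H}$ is $D_{\mathbf U}+O(n)$, and its variance is $O(n^2)$. Together with (4.1), this shows that $\mathcal T_{\mathbf U}\cap\{\ell_{\mathbf H}\le D_{\mathbf U}+Cn\}$ has $\mathbb P_{\mathbf H}$-probability at least $1/2$. Changing the measure gives (4.3).

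It remains to show that no matrix belongs to more than $e^{Cn}$ of the sets $\mathcal T_{\mathbf U_s}$. Suppose that $\mathcal T_{\mathbf U}$ and $\mathcal T_{\mathbf U'}$ intersect, and let $\Delta=\mathbf H_{\mathbf U'}-\mathbf H_{\mathbf U}$. The function $\Lambda''$ has a positive lower bound on bounded intervals, and $\Delta$ has rank at most $2k$. Therefore

$$c\|\Delta\|_F^2\le\operatorname{tr}\Delta(\mathbf Q_{\mathbf U'}-\mathbf Q_{\mathbf U})\le\sqrt{2k}\,\|\Delta\|_F\cdot2C_1\sqrt n,$$

so $\|\Delta\|_F\le C\sqrt n$. The matrices of rank at most $2k$ satisfying this bound can be covered by $e^{O(n)}$ Frobenius balls of radius $\sqrt n/2$ [6, Lemma 3.1]. For fixed $\mathbf U$, each ball contains at most one of the differences $\mathbf H_{\mathbf U_s}-\mathbf H_{\mathbf U}$. □

**Lemma 4.3.** *Let $\mathbf U$ be the eigenframe of $\mathbf A$, and let $\mathcal V\subset\mathcal G$ be an open neighbourhood of $\mathcal O$ in $\mathcal N_{2\rho}$. For large $n$, conditionally on $\mathcal E_n$, with probability at least $1-e^{-n}$,*

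$$\nu_{\mathbf U}\in\mathcal V\qquad\text{and}\qquad\|\mathbf A-\mathbf Q_{\mathbf U}\|\le C\sqrt n.$$

**Proof.** Approximate some $\nu\in\mathcal O$ by $n$-point empirical distributions, and normalize their second moments by linear maps tending to the identity. This gives good frames. Lemma 4.2, applied to a single frame, yields

$$\mathbb P(\mathcal E_n)\ge\exp\big(-\tfrac12n^2(\mathcal I(\tau)+o(1))\big). \tag{4.4}$$

By compactness, there are $\delta>0$ and a finite set $\mathcal C_0\subset\mathcal C$ such that

$$\max_{\beta\in\mathcal C_0}L(\nu,\beta)\ge\mathcal I(\tau)+2\delta\qquad\text{for all }\nu\in\mathcal N_\rho\setminus\mathcal V.$$

Suppose that $\mathbf A\in\mathcal E_n$ and $\nu_{\mathbf U}\notin\mathcal V$. Use (4.2), and round the rows of $\mathbf U$ to a sufficiently fine fixed grid. We find that $\ell_{\mathbf H}(\mathbf A)\ge\frac12n^2(\mathcal I(\tau)+\delta)$ for one of $e^{O(n)}$ deterministic matrices $\mathbf H$. Markov's inequality gives $\mathbb P(\ell_{\mathbf H}\ge x)\le e^{-x}$. In view of (4.4), the conditional probability of $\nu_{\mathbf U}\notin\mathcal V$ is at most $e^{-cn^2}$.

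Next choose good frames $\mathbf U_1,\mathbf U_2,\dots$ greedily, and write $\mathbf H_s,\mathbf Q_s,D_s$ for their data. A good frame is eligible at step $s$ if its matrix $\mathbf H$ has Frobenius distance greater than $\sqrt n$ from each of $\mathbf H_1,\dots,\mathbf H_{s-1}$. Among the eligible frames take one whose $D$ is within 1 of the infimum. The process stops, since the matrices are bounded.

Let $\mathbf A\in\mathcal E_n$ have a good eigenframe $\mathbf U$ with $\|\mathbf A-\mathbf Q_{\mathbf U}\|>(t_0+1)\sqrt n$, where $t_0$ is a positive integer. Let $s$ be the first index with $\|\mathbf H_{\mathbf U}-\mathbf H_s\|_F\le\sqrt n$. Then $\mathbf U$ was eligible at step $s$, so $D_s\le D_{\mathbf U}+1$. Also $\|\mathbf Q_{\mathbf U}-\mathbf Q_s\|_F\le\sqrt n$, so

$$t=\big\lfloor\|\mathbf A-\mathbf Q_s\|/\sqrt n\big\rfloor\ge t_0.$$

Since $\ell_{\mathbf H}$ is concave in $\mathbf H$, and $\mathbf H_{\mathbf U}-\mathbf H_s$ has rank at most $2k$,

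$$\ell_{\mathbf H_{\mathbf U}}(\mathbf A)-\ell_{\mathbf H_s}(\mathbf A)\le\tfrac12\operatorname{tr}(\mathbf H_{\mathbf U}-\mathbf H_s)(\mathbf A-\mathbf Q_s)+Cn\le Ctn.$$

By (4.2) it follows that $\ell_{\mathbf H_s}(\mathbf A)\ge D_s-Ctn$. For each pair $(s,t)$, change the measure to $\mathbb P_{\mathbf H_s}$ and apply (4.1). The set of all such matrices $\mathbf A$ has probability at most

$$\sum_se^{-D_s}\sum_{t\ge t_0}e^{Ctn-ct^2n}.$$

By Lemma 4.2 this is at most $e^{-2n}\,\mathbb P(\mathcal E_n)$, if $t_0$ is a large enough constant. □

The last lemma is a form of the Łojasiewicz inequality that is stable under perturbation. In one variable, the stability of the number of zeros is used similarly in [13].

**Lemma 4.4.** *Let $\Omega\subset\mathbb C^k$ be a neighbourhood of the real ball $\mathbb B=\{u\in\mathbb R^k:|u|\le\rho\}$. Let $g:\Omega\to\mathbb C^k$ be holomorphic with isolated zeros, and let $m\ge1$ bound the multiplicities of its zeros in $\mathbb B$. There are $K$ and $C$ with the following property. For every holomorphic $\tilde g$ sufficiently close to $g$ in the locally uniform topology, there is a set $Y\subset\mathbb B$ of at most $K$ points such that*

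$$\operatorname{dist}(u,Y)^m\le C|\tilde g(u)|\qquad(u\in\mathbb B).$$

**Proof.** Surround the finitely many zeros of $g$ in $\mathbb B$ by disjoint open complex balls whose closures lie in $\Omega$ and contain no other zero. Choose $\delta>0$ such that $|g|\ge3\delta$ on the boundaries of these balls and on the rest of $\mathbb B$. Suppose that $|\tilde g-g|<\delta$ on $\mathbb B$ and on the closed balls.

Consider the ball around a zero of multiplicity $d$. By Rouché's theorem, for $|w|<\delta$ the equation $\tilde g(z)=w$ has exactly $d$ solutions $z^1(w),\dots,z^d(w)$ in it, counted with multiplicity. They form a branched covering of $\{|w|<\delta\}$. Hence the polynomials

$$\pi_l(s,w)=\prod_{j=1}^d\big(s-z^j_l(w)\big)\qquad(l=1,\dots,k)$$

have coefficients that are holomorphic in $w$ (see [8] for these facts). The coefficients are bounded independently of $\tilde g$.

Let $u\in\mathbb B$ and $|\tilde g(u)|<\delta/2$. Then $u$ lies in one of the balls, and $\pi_l(u_l,\tilde g(u))=0$ for each coordinate $u_l$. Cauchy's estimate gives $|\pi_l(u_l,0)|\le C|\tilde g(u)|$. So $u_l$ is within $(C|\tilde g(u)|)^{1/d}$ of one of the $d$ numbers $\operatorname{Re}z_l^j(0)$.

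For each ball, form the $d^k$ points with these coordinates. Let $Y$ consist of their nearest points in $\mathbb B$, together with the origin. The inequality follows when $|\tilde g(u)|<\delta/2$. For the other $u$ it holds after increasing $C$. □

**Proof of Theorem 4.1.** The maps $g_{\nu,\Theta}$ with $(\nu,\Theta)\in\mathcal G\times\mathcal D$ are holomorphic on a common neighbourhood of $\mathbb B$, and they depend continuously on the pair. By Theorem 3.1, Lemma 4.4 applies at each pair of the compact set $\mathcal S$. Its conclusion therefore holds, with common $K,m,C$, on an open neighbourhood $\mathcal W$ of $\mathcal S$ in $\mathcal G\times\mathcal D$. If $\tau$ is non-degenerate, we may take $m=1$.

Let $\mathbf A$ satisfy the conclusions of Lemma 4.3. Let $\mathbf{AU}=n\mathbf U\Theta$, and write $\tilde g=g_{\nu_{\mathbf U},\Theta}$ and $\beta=\beta_{\nu_{\mathbf U}}$. The $i$th row of $(\mathbf Q_{\mathbf U}-\mathbf A)\mathbf U/n$ is $\tilde g(u_i)^T$. Hence

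$$\sum_{i=1}^n|\tilde g(u_i)|^2\le\frac{\|\mathbf Q_{\mathbf U}-\mathbf A\|^2\,\|\mathbf U\|_F^2}{n^2}\le C. \tag{4.5}$$

The continuous function $\operatorname{dist}(\nu,\mathcal O)+\int|g_{\nu,\Theta}|^2d\nu$ has a positive lower bound on the compact complement of $\mathcal W$. So if $\mathcal V$ is small enough and $n$ is large, (4.5) forces $(\nu_{\mathbf U},\Theta)\in\mathcal W$.

Let $Y$ be the set given by Lemma 4.4, and let $y_i\in Y$ be a point nearest to $u_i$. By (4.5) and Hölder's inequality,

$$\sum_i|u_i-y_i|^{2m}\le C,\qquad\sum_i|u_i-y_i|^2\le Cn^{1-1/m}. \tag{4.6}$$

The rows of $\mathbf X$ are $u_i/\sqrt n$, so this proves (ii).

The matrix $\mathbf B$ with entries $b_{ij}=\Lambda'(y_i^T\beta y_j)$ is blown up with at most $K$ classes, and

$$\|\mathbf Q_{\mathbf U}-\mathbf B\|_F^2\le Cn\sum_i|u_i-y_i|^2\le Cn^{2-1/m}. \tag{4.7}$$

Together with $\|\mathbf A-\mathbf Q_{\mathbf U}\|\le C\sqrt n$, this proves (iii).

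For (i), let $r_{ij}$ be the Taylor polynomial of degree $m-1$ of $u\mapsto\Lambda'(u^T\beta u_j)$ around $y_i$, evaluated at $u_i$. On the rows of one class, every column of $\mathbf R=(r_{ij})$ is a polynomial in $u_i$ of degree less than $m$. So $\mathbf R$ has rank at most $K\binom{m-1+k}{k}$. By (4.6),

$$\|\mathbf Q_{\mathbf U}-\mathbf R\|_F^2\le Cn\sum_i|u_i-y_i|^{2m}\le Cn.$$

Thus $\|\mathbf A-\mathbf R\|\le C\sqrt n$, and at most $\operatorname{rank}\mathbf R$ singular values of $\mathbf A$ exceed $C\sqrt n$. Increasing $K$ gives (i). □

**Remarks**

1. By Proposition 2.2, the theorem applies to almost every attainable $\tau$. It applies to every attainable $\tau$ if $\mu$ has a density, and to $G(n,p)$ conditioned on $\lambda_1^+\ge\tau n$ for all $p,\tau\in(0,1)$.
2. Given $K$, a skeleton can be found by ordinary spectral clustering. The first inequality of (4.7) holds for any clustering of the representatives, with the class means as the $y_i$. So any partition whose variance is within a constant factor of $S_K^2(\mathbf X)$ gives (iii). Replacing $\mathbf B$ by the block averages of $\mathbf A$ at most doubles the error.

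## 5. Conclusions and other directions

For regular thresholds, the protruding eigenvalues of a conditioned bounded noise come with a blown up skeleton. We illustrate the non-degenerate case with $G(n,1/2)$, conditioned on its smallest eigenvalue being at most $-\tau n$, where $0<\tau<1/2$.

An admissible kernel $W$ with corresponding eigenfunction $f$ satisfies

$$\iint\big(W-\tfrac12\big)f(x)f(y)\le-\tau-\tfrac12\Big(\int f\Big)^2,$$

so $\|W-\frac12\|_{L^2}\ge\tau$. The function $\Lambda^*(\frac12+y)$ is increasing and strictly convex in $y^2$. Hence the minimizers are the kernels $\frac12-\tau f(x)f(y)$ with $f=\pm1$ and $\int f=0$. Thus $\mathcal I(\tau)=\Lambda^*(\frac12+\tau)$, and $\tau$ is regular by (2.4).

The map (3.1) is $\frac12\tanh(\beta u/2)+\tau u$ with $\beta<0$, and its real zeros $0,\pm1$ are simple. So Theorem 4.1 holds with error $O(\sqrt n)$.

The situation is different at the critical point of the phase diagram in [15].

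**Proposition 5.1.** *Let $p=1/(1+e^2)$, and condition $G(n,p)$ on $\lambda_1^+(\mathbf A)\ge n/2$. For any fixed $K$ and $C_1$, the probability that $\|\mathbf A-\mathbf B\|\le C_1\sqrt n$ for some blown up $\mathbf B$ with at most $K$ classes tends to $0$.*

**Proof.** Here $(\Lambda^*)'(x)=\log\frac x{1-x}+2$. Therefore $\Lambda^*(x)=c_0+2x^2+r(x)$ on $[0,1]$, where $c_0$ is a real constant and $0\le r(x)\le C(x-\frac12)^4$. It follows that $\mathcal I:=\mathcal I(\frac12)=c_0+\frac12$, and that the point mass at 1 belongs to $\mathcal O$, with $\beta=2$. It also follows that $\Lambda(t)\le t^2/8-c_0$ for all real $t$.

Consider the frames with positive entries given by

$$u_{2j-1}^2=1+\varepsilon_j,\qquad u_{2j}^2=1-\varepsilon_j,\qquad|\varepsilon_j|\le n^{-1/4},$$

with $u_n=1$ if $n$ is odd. For large $n$ they are good and have $\beta_{\nu_{\mathbf U}}\ge1$. Applying (2.2) to the kernel $uv/2$ gives $D_{\mathbf U}\le n^2\mathcal I/2+Cn$.

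Compare the volume of the cube of the $\varepsilon_j$ with that of a ball of constant radius in dimension $\lfloor n/2\rfloor$. This yields $n^{n/8}e^{-O(n)}$ such frames at pairwise Euclidean distances at least 2. For any two of them,

$$\|\mathbf H_{\mathbf U}-\mathbf H_{\mathbf U'}\|_F\ge n\sin\angle(\mathbf U,\mathbf U')\ge\sqrt{n/2}\;|\mathbf U-\mathbf U'|>\sqrt n.$$

So Lemma 4.2 gives

$$\mathbb P(\mathcal E_n)\ge n^{n/8}\exp(-n^2\mathcal I/2-Cn). \tag{5.1}$$

Now suppose that $\mathbf A\in\mathcal E_n$ has a skeleton $\mathbf B$ as in the statement. Let $x$ be a unit eigenvector of $\lambda=\lambda_1^+(\mathbf A)$. The vector $\mathbf Bx/\lambda$ is constant on the classes and is within $O(n^{-1/2})$ of $x$. Hence $|x-y|=O(n^{-1/2})$ for one of $K^nn^{O(1)}$ deterministic unit vectors $y$. For this $y$,

$$y^T\mathbf Ay=\lambda+(y-x)^T(\mathbf A-\lambda\mathbf I_n)(y-x)\ge n/2-C.$$

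With $\mathbf H=2n\,yy^T$, the bound on $\Lambda$ gives $\ell_{\mathbf H}(\mathbf A)\ge n^2\mathcal I/2-Cn$. By Markov's inequality and a union bound, these matrices $\mathbf A$ have total probability at most $\exp(-n^2\mathcal I/2+Cn)$. Dividing by (5.1) finishes the proof. □

The Wigner-noise of [4] may be either bounded or Gaussian, and for a planted skeleton the two behave alike. Under conditioning they do not. In the Gaussian orthogonal ensemble the eigenvectors are uniformly distributed and independent of the eigenvalues. Given $\mathcal E_n$, the empirical distribution of the rows of $\sqrt n\,\mathbf X$ therefore tends to the standard normal law. So $S_K^2(\mathbf X)$ stays bounded away from 0 for every fixed $K$. In our proof the difference appears in (3.3), which fails for $\Lambda'(z)=z$.

Two questions remain open. We have not proved that almost every attainable $\tau$ is non-degenerate, so in general Theorem 4.1(iii) gives only a power saving over $n$. Also, $K$ and $m$ come from compactness, and we have no explicit bounds for them in terms of $\mu$ and $\tau$.
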